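\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Passivity-Based Control of Boost Converters in DC Microgrids
with Unknown Loads Oscillating at Known Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study DC microgrids of boost converters, described by the lossless average
model, whose `ZIP' loads have unknown coefficients oscillating at known
frequencies. Cucuzzella et al.\ proved local voltage regulation for constant
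loads with a dominant impedance part. We extend their theorem to oscillating
loads, with a decentralized passivity-based controller that measures only the
local voltage and uses no filter or line parameter. We require a damping
condition, implied by theirs when that holds uniformly in time, and an explicit
bound on one gain. The voltages then converge exactly to their references, with
admissible duty cycles, from an explicit neighborhood of the steady state of
plant and controller. The only other condition on the loads is that a scalar
Abel equation at each node remains solvable under small perturbations. Without
it, no controller of any kind regulates all nearby loads. For `ZI' loads with
positive conductance, whose power waveforms lie in a suitable known convex set,
a low-gain variant converges from every initial state of the microgrid.
\end{abstract}

\section{INTRODUCTION}
Direct Current (DC) microgrids connect Distributed Generation Units (DGUs),
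storage devices and loads through power converters and lines. The first task of
the converters is to hold the voltages at prescribed values. Since loads and
lines are poorly known, each converter should do so from local measurements.

Stability proofs for this task usually take the loads to be constant, but many
loads are not. A single-phase inverter, for instance, draws a power that
pulsates at twice its output frequency and causes a ripple in the DC
voltage~\cite{harm}. Removing such a ripple with a \emph{boost} converter is
difficult. When the converter delivers power, its zero dynamics are unstable,
and they become singular when the power reverses. Moreover, the required duty
cycle depends nonlinearly, and in general non-causally, on the unknown load. In
this paper we design a decentralized controller that overcomes these obstacles.

\subsection{Literature Review and Main Contributions}
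Our starting point is the work of Cucuzzella, Lazzari, Kawano, Kosaraju and
Scherpen~\cite{source}, on networks of boost converters with
resistive-inductive lines and constant ZIP (impedance, current and power)
loads. Their Theorem~1 gives local asymptotic stability if
\begin{equation}\label{eq:old}
G_iV_{di}^2>P_i
\end{equation}
at each node, where $G_i$ is the load conductance, $P_i$ the load power and
$V_{di}$ the desired voltage. Their controller uses the inductor current, the
voltage and the derivatives of both.

Later work on boost networks treats sampling~\cite{sampled}, feasibility of the
duty cycle~\cite{feas}, and safety with convergence to a neighborhood for
switched models with ZI loads~\cite{monir}. For a single converter with a
time-invariant load, a static voltage feedback is studied in~\cite{he}. For
\emph{buck} networks, whose converter model is linear, condition~\eqref{eq:old}
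is removed in~\cite{zip} and time-varying loads are rejected in~\cite{silani}.
Tracking for a single boost converter is studied in~\cite{shtessel,olm1}, and
tracking of a given admissible trajectory in~\cite{cisneros}. The periodic
regulator of~\cite{astolfi} is designed for minimum phase systems. We know of
no earlier proof of exact regulation for boost networks with unknown
oscillating loads.

Our contributions are the following.

\subsubsection{Oscillating loads}
Theorem~\ref{th:main} proves local exact regulation when the load coefficients
are unknown combinations of known frequencies. It assumes a feasibility
condition, a damping condition no stronger than \eqref{eq:old} holding
uniformly in time, and a bound on one gain. The power may reverse.
Sufficiently smooth periodic loads of known period and unknown shape are
included, with an infinite-dimensional controller. For constant loads the
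feasibility condition always holds, and the stabilization result
of~\cite{source} is recovered.

\subsubsection{Necessity}
Under the damping condition, our controller regulates all loads near a given
one if and only if some input does, even a centralized input that knows the
future load (Corollary~\ref{cor:iff}). The main step is Lemma~\ref{lem:reg},
which shows that robust solvability of the steady-state equation forces its
solution to be continuously differentiable in the load.

\subsubsection{Measurements}
The controller needs neither a current sensor nor a differentiator.

\subsubsection{Region of convergence}
A test performed node by node gives an invariant region on which the duty
cycles lie in $[0,1)$. For ZI loads with positive conductance and waveforms in
a suitable known set, a low-gain variant converges from all initial states of
the microgrid (Theorem~\ref{th:global}).

Several ingredients are borrowed. The static part of our feedback is the power
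shaping law recalled in~\cite[eq.~(18)]{he}. The update of the controller state
is a kernel learning rule as in~\cite{messner}, and its projected form
follows~\cite{pomet}. The storage function extends the incremental energy
of~\cite{sanders}. The steady-state equation is the regulator equation
of~\cite{isidori}. For boost converters it is known to be an Abel
equation~\cite{olm1}, and sufficient conditions for sign-changing periodic
solutions are given in~\cite{olm2}. The constant $1/4$ in Lemma~\ref{lem:test}
is familiar from~\cite{olm2} and from the overdamped pendulum~\cite{levi}.
Lemma~\ref{lem:reg} is in the spirit of Ma\~n\'e's theorem on persistent
manifolds~\cite{mane}, which we do not use.

\subsection{Outline}
Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the
objective. Section~\ref{sec:solution} contains the controller and the proofs.
Section~\ref{sec:case} works out an example, and Section~\ref{sec:end}
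concludes.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum
norm on $\R$, and $a_+=\max(a,0)$. A prime denotes the derivative of a function
of one variable, and a dot the derivative along a solution of the microgrid.
The shift is $(\tau_tf)(s)=f(s+t)$.

\section{DC Microgrid Model}\label{sec:model}
We use the average model of~\cite{source}, with loads that depend on time. The
network has $n$ DGUs and incidence matrix $D$. For $i=1,\dots,n$,
\begin{subequations}\label{eq:plant}
\begin{align}
L_{si}\dot I_{si}&=V_{si}-(1-u_i)V_i,\label{eq:p1}\\
C_i\dot V_i&=(1-u_i)I_{si}-I_{li}(t,V_i)+(DI)_i,\label{eq:p2}\\
L\dot I&=-D^\top V-RI.\label{eq:p3}
\end{align}
\end{subequations}
Here $I_{si}$ is the inductor current, $V_i>0$ the load voltage, $u_i\in[0,1)$
the duty cycle and $I$ the vector of line currents. The source voltages
$V_{si}$ are positive constants. The filter matrices $L_s,C$ and the line
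matrices $L,R$ are constant, diagonal and positive definite. The load current
is
\begin{equation}\label{eq:load}
I_{li}(t,V_i)=G_i(t)V_i+J_i(t)+P_i(t)/V_i .
\end{equation}

To describe the coefficients, fix finitely or countably many distinct
frequencies $\omega_j\ge0$, with $\omega_0=0$. Fix also weights $\sigma_j>0$
with $\sum_j\sigma_j=1$ and $\varpi^2:=\sum_j\sigma_j\omega_j^2<\infty$. Let
$\cH$ be the Hilbert space of waveforms
\[
f(t)=\sum_j(a_j\cos\omega_jt+b_j\sin\omega_jt),\qquad b_0=0,
\]
with $\|f\|^2:=\sum_j(a_j^2+b_j^2)/\sigma_j<\infty$. By the Cauchy--Schwarz
inequality, each $f\in\cH$ is $C^1$, with
\[
\|f\|_\infty\le\|f\|,\qquad \|f'\|_\infty\le\varpi\|f\|.
\]
The waveform $h_t(s):=\sum_j\sigma_j\cos\omega_j(s-t)$ depends continuously on
$t$ in $\cH$, and
\[
\|h_t\|=1,\qquad \ip{h_t}{f}=f(t).
\]
Shifts preserve each $a_j^2+b_j^2$. They are therefore isometries, and the
\emph{hull} of $f$, that is, the closure of $\{\tau_tf:t\in\R\}$, is compact.
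It follows that $\tau_{t_\ell}f\to f$ for some sequence $t_\ell\to\infty$.

\begin{assumption}{\bf(Loads)}\label{as:load}
For each $i$, the functions $G_i,J_i,P_i$ belong to a space $\cH_i$ of this
form.
\end{assumption}

This covers constants and finite sums of sinusoids, commensurate or not. With
$\omega_j=j\omega_1$ and $\sigma_j$ proportional to $(1+j)^{-4}$, it covers all
$2\pi/\omega_1$-periodic functions of Sobolev class $H^2$. No sign is imposed
on the coefficients.

\section{Problem Formulation: Voltage Regulation}\label{sec:problem}
\begin{assumption}{\bf(Desired voltage)}\label{as:ref}
Each DGU has a constant reference $V_{di}>V_{si}$.
\end{assumption}

\begin{objective}{\bf(Voltage regulation)}\label{obj}
The current $I_s$ is bounded and $V(t)\to V_d$ as $t\to\infty$.
\end{objective}

\begin{assumption}{\bf(Available information)}\label{as:info}
DGU $i$ measures $V_i$ and knows $V_{si}$, $V_{di}$ and $\cH_i$.
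\end{assumption}

Thus the mean values, amplitudes and phases of the loads are unknown, and so
are $L_s,C,L,R$ and $D$. Bounds on unknown quantities will be needed only to
tune and initialize the controller.

At a steady state with $V\equiv V_d$, the line current is
$\overline I=-R^{-1}D^\top V_d$, and converter $i$ delivers the power
\[
\overline p_i(t):=V_{di}\big(I_{li}(t,V_{di})-(D\overline I)_i\big).
\]
We set $\overline\theta_i:=L_{si}\overline p_i\in\cH_i$. By \eqref{eq:p1} and
\eqref{eq:p2}, the flux $\phi=L_{si}I_{si}$ then satisfies, with
$f=\overline\theta_i$,
\begin{equation}\label{eq:abel}
\phi\,(V_{si}-\phi')=f,\qquad 0\le V_{si}-\phi'\le V_{di}.
\end{equation}

\begin{definition}{\bf(Feasible waveforms)}
A waveform $f\in\cH_i$ is \emph{feasible} if some bounded Lipschitz function
$\phi:\R\to\R$ satisfies \eqref{eq:abel} almost everywhere. We denote by
$\cF_i$ the set of feasible waveforms and by $\cU_i$ its interior in $\cH_i$.
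\end{definition}

\begin{remark}{\bf(Where the uncertainty enters)}
All unknown parameters enter \eqref{eq:abel} through $f$. Hence $\cU_i$ and the
solution map $f\mapsto\phi$ are known to DGU $i$, although $\overline\theta_i$
is not.
\end{remark}

\section{The Proposed Solution}\label{sec:solution}
We first study the solution map of \eqref{eq:abel}. We then give each DGU an
estimate of $\overline\theta_i$, convert it into a flux reference through this
map, and establish a passivity property. The stability results follow from it.

In Lemmas~\ref{lem:unique}--\ref{lem:test} we drop the index $i$ where
possible. In the proofs of Lemmas~\ref{lem:unique}, \ref{lem:reg}
and~\ref{lem:test} we divide $\phi$ by $V_s$ and $f$ by $V_s^2$, so that $V_s$
becomes $1$ and $V_d$ becomes $\nu:=V_d/V_s>1$. Equation \eqref{eq:abel} is
invariant under shifts and under the reflection
\begin{equation}\label{eq:reflect}
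(\phi(t),f(t))\mapsto(-\phi(-t),-f(-t)).
\end{equation}
These maps are isometries of $\cH$, so they preserve $\cF$ and $\cU$. The hull
of any $f\in\cU$ lies in $\cU$, because the distance to the complement of $\cF$
is constant on it.

\begin{lemma}{\bf(Uniqueness of the steady state)}\label{lem:unique}
(a) For $f\in\cF$, the bounded solution $\phi_f$ of \eqref{eq:abel} is unique,
and $\|\phi_f\|_\infty\le\|f\|_\infty/V_s$.

(b) Let $\phi_\ell$ be uniformly bounded Lipschitz functions on intervals
exhausting $\R$, with $0\le V_s-\phi_\ell'\le V_d+\varepsilon_\ell$ and
$\varepsilon_\ell\to0$. Suppose that $f\in\cH$ and that, for all $a<b$,
\[
\int_a^b\phi_\ell(V_s-\phi_\ell')\,dt\to\int_a^bf\,dt .
\]
Then $f\in\cF$ and $\phi_\ell\to\phi_f$ locally uniformly.
\end{lemma}

\begin{proof}
(a) Let $\delta$ be the difference and $\alpha$ the mean of two solutions. Then
$\delta=(\alpha\delta)'$ and $\alpha'\le1$, so
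\[
(\alpha\delta^2)'=(2-\alpha')\delta^2\ge\delta^2 .
\]
Since $\alpha\delta^2$ is bounded, $\delta$ is square integrable. Being
Lipschitz, it vanishes at $\pm\infty$. Integration over $\R$ now gives
$\delta=0$. Next, $(\phi^2/2)'=\phi-f$. If $\phi$ exceeded $\|f\|_\infty$ at
some time, it would grow without bound afterwards. The lower bound follows from
\eqref{eq:reflect}.

(b) The integral on the left equals
$\int_a^b\phi_\ell\,dt-[\phi_\ell^2/2]_a^b$. By the Arzel\`a--Ascoli theorem,
every subsequence has a further subsequence converging locally uniformly, and
its limit satisfies \eqref{eq:abel}. Part (a) identifies the limit.
\end{proof}

\begin{lemma}{\bf(Necessity of feasibility)}\label{lem:nec}
Let Assumptions~\ref{as:load} and~\ref{as:ref} hold. Suppose that a solution of
\eqref{eq:plant}, with any measurable $u(t)\in[0,1]^n$, achieves
Objective~\ref{obj}. Then $\overline\theta_i\in\cF_i$ for all $i$. Moreover,
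$I\to\overline I$ and $I_s-\overline I_s\to0$, where
$\overline I_{si}:=\phi_{\overline\theta_i}/L_{si}$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:p3} gives $I\to\overline I$. For $\phi=L_{si}I_{si}$ we have
$V_{si}-\dot\phi=(1-u_i)V_i$, and \eqref{eq:p2} gives
\[
\phi(V_{si}-\dot\phi)=\overline\theta_i(t)
+\tfrac12L_{si}C_i\tfrac{d}{dt}V_i^2+o(1).
\]
Suppose that $t_\ell\to\infty$ and $\tau_{t_\ell}\overline\theta_i\to f$. Since
$V_i$ converges, Lemma~\ref{lem:unique}(b) applies to $\phi(\cdot+t_\ell)$ on
$[-t_\ell/2,\infty)$. Hence $f\in\cF_i$ and $\phi(t_\ell)\to\phi_f(0)$. One
such sequence has $f=\overline\theta_i$, which proves feasibility. The same
lemma then gives $\phi_{\overline\theta_i}(t_\ell)\to\phi_f(0)$. By compactness
of the hull, every sequence tending to infinity has a subsequence of this kind.
Thus $\phi-\phi_{\overline\theta_i}\to0$.
\end{proof}

Equation \eqref{eq:abel} is singular where $\phi=0$, and its solutions are only
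required to be Lipschitz. We now show that they are regular throughout $\cU$,
with no assumption on the zeros of $f$. Put
\[
\Phi(t,f):=\phi_f(t),\qquad M(q):=\tfrac12V_s+\sqrt{\tfrac14V_s^2-q}.
\]

\begin{lemma}{\bf(Regularity of the steady state)}\label{lem:reg}
The map $\Phi$ is $C^1$ on $\R\times\cU$. Let $m:=V_s-\partial_t\Phi$, and let
$A\in\cH$ be the gradient of $\Phi$ with respect to $f$. For every $f\in\cU$:

(a) $0<\inf_tm(t,f)\le\sup_tm(t,f)<V_d$;

(b) $\|A(t,f)\|\le1/\inf_sm(s,f)$;

(c) $\Phi$, $m$ and $A$ are continuous at $f$, uniformly in $t$;

(d) if $f(t)=0$, then $f'(t)<V_s^2/4$ and $m(t,f)=M(f'(t))$.
\end{lemma}

\begin{proof}
\emph{Step 1: signs.}
By Lemma~\ref{lem:unique}, $\Phi$ is continuous. From \eqref{eq:abel},
$f\phi_f\ge0$ and $|f|\le\nu|\phi_f|$, so $\phi_f$ has the sign of $f$ wherever
$f\ne0$. If $f\in\cU$ and $f(t)=0$, apply this to $f\pm\varepsilon$ and let
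$\varepsilon\to0$ to get $\phi_f(t)=0$. Thus $f$ and $\phi_f$ have the same
zeros and signs. Where $f(t)\ne0$, the function $m=f/\phi_f\in(0,\nu]$ is
jointly continuous and $C^1$ in $t$, with
\begin{equation}\label{eq:ric}
\phi_f\,m'=f'-\tfrac14+(m-\tfrac12)^2 .
\end{equation}

\emph{Step 2: the slope at a zero.}
Let $f\in\cU$ have a zero, which we shift to $t=0$, and put $q=f'(0)$. Take any
sequence $(t_\ell,f_\ell)\to(0,f)$ with $f_\ell(t_\ell)\ne0$, for example
$(0,f+1/\ell)$. Write $\phi_\ell,m_\ell$ for the associated functions. Let
$T_\ell$ solve $dT/ds=\phi_\ell(T)$ with $T_\ell(0)=t_\ell$.

The $\phi_\ell$ have a common Lipschitz constant and $\phi_\ell(t_\ell)\to0$.
Hence $T_\ell$ never meets a zero of $\phi_\ell$, and $T_\ell\to0$ locally
uniformly. By \eqref{eq:ric}, the functions $m_\ell(T_\ell(s))$ have uniformly
bounded derivatives. Every subsequence therefore has a further subsequence
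converging locally uniformly to a solution $\mu:\R\to[0,\nu]$ of
\begin{equation}\label{eq:limit}
d\mu/ds=q-\tfrac14+(\mu-\tfrac12)^2 .
\end{equation}
A bounded solution exists only if $q\le1/4$. Fix $\lambda>1$ with
$\lambda f\in\cU$. The same argument gives $\lambda q\le1/4$, so $q<1/4$.

\emph{Step 3: $m_\ell(t_\ell)>1/2$ for all large $\ell$.}
Suppose not. After passing to a subsequence and using \eqref{eq:reflect}, we
have $m_\ell(t_\ell)\le1/2$ and $\phi_\ell(t_\ell)>0$. Choose $t^*>0$ such that
$f_\ell'<1/4$ on $[t_\ell,t_\ell+t^*]$ for large $\ell$. On this interval,
\eqref{eq:ric} prevents $m_\ell$ from exceeding $1/2$ as long as $\phi_\ell>0$.
In turn, $\phi_\ell'=1-m_\ell\ge1/2$ keeps $\phi_\ell$ positive. In the limit,
$\phi:=\phi_f$ satisfies
\[
\phi'\ge\tfrac12,\qquad t/2\le\phi\le t\qquad\text{on }(0,t^*).
\]

Let $\psi:=\phi_{\lambda f}$ and $Q:=\psi^2-\lambda\phi^2$, so that
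$Q'=2(\psi-\lambda\phi)$. We claim that $Q\ge0$ wherever $\phi>0$. Suppose
instead that $Q=-\lambda\varepsilon^2$, with $\varepsilon>0$, at a time when
$\phi>0$. From then on, as long as $Q\le-\lambda\varepsilon^2$, we have
$\phi\ge\varepsilon$ and $\psi<\sqrt\lambda\,\phi$. This gives
$Q'\le-2(\lambda-\sqrt\lambda)\varepsilon$. Thus $Q\to-\infty$, which is
impossible because $Q$ is bounded.

On $(0,t^*)$ put $\rho=\psi/\phi$ and $\chi=Q/\phi^2=\rho^2-\lambda$. Since
$\psi(0)=0$ and $\psi'\le1$, we have $0<\psi\le t$, and so $0\le\chi\le4$. On
the other hand,
\begin{align*}
\phi\chi'&=2(\rho-\lambda)-2\chi\phi'\le2(\rho-\lambda)-\chi\\
&=1-\lambda-(\rho-1)^2 .
\end{align*}
Hence $\chi'\le-(\lambda-1)/t$, and $\chi\to\infty$ as $t\downarrow0$. This is
a contradiction.

\emph{Step 4: continuity of $m$.}
For each fixed $s$, Step~3 applies to the sequence $(T_\ell(s),f_\ell)$. So
every limit $\mu$ in Step~2 takes values in $[1/2,\nu]$. The only such solution
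of \eqref{eq:limit} is the constant $M(q)$: larger solutions blow up, and
smaller ones fall below $1/2$. Therefore $m_\ell(t_\ell)\to M(q)$.

Setting $m(t,f):=M(f'(t))$ at the zeros of $f$ thus extends $m$ to a positive
continuous function on $\R\times\cU$, with $m\le\nu$. At almost every zero of
$f$, both $f'$ and $\phi_f'$ vanish, and then $m=1$. Hence $\phi_f'=1-m$ almost
everywhere, and so everywhere. This proves (d).

We have $m(t,f)=m(0,\tau_tf)$, and the hull of $f$ is a compact subset of
$\cU$. Since shifts are isometries, this gives $\inf_tm(t,f)>0$ and (c) for
$m$. The same argument gives (c) for $\Phi$.

\emph{Step 5: the gradient.}
For small $\eta\in\cH$ let $\delta=\phi_{f+\eta}-\phi_f$. Let $\alpha$ be the
mean of the two fluxes and $\widehat m=1-\alpha'$. Subtracting the two
equations gives $\widehat m\delta-\alpha\delta'=\eta$. Let $T$ solve
$dT/ds=\alpha(T)$ with $T(0)=t$. Then
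\[
\tfrac{d}{ds}\delta(T)=\widehat m(T)\delta(T)-\eta(T).
\]
Since $\delta$ is bounded and $\widehat m\ge\frac12\inf_sm(s,f)>0$, we obtain
$\delta(t)=\ip{A_\eta}{\eta}$, where
\begin{equation}\label{eq:A}
A_\eta=\int_0^\infty e^{-\int_0^s\widehat m(T(r))\,dr}\,h_{T(s)}\,ds .
\end{equation}
As $\eta\to0$, the functions $\alpha$ and $\widehat m$ converge uniformly to
$\phi_f$ and $m(\cdot,f)$, and $T$ converges locally uniformly. By dominated
convergence, $A_\eta\to A_0$ in $\cH$. Hence the gradient exists and equals
$A_0$, which gives (b). The same argument, with (c) for $\Phi$ and $m$, shows
that $A$ is jointly continuous. So $\Phi$ is $C^1$. Finally,
$A(t,f)=\tau_{-t}A(0,\tau_tf)$ gives (c) for $A$.

\emph{Step 6: $m<\nu$.}
Suppose that $m(t,f)=\nu$. If $f(t)=0$, then $f'(t)<0$ by (d). This gives
$m(t,\lambda f)>\nu$ for $\lambda>1$ close to $1$, which is impossible.

If $f(t)\ne0$, then
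$\varepsilon\mapsto(f(t)+\varepsilon)/\Phi(t,f+\varepsilon)$ has a maximum at
$\varepsilon=0$. Differentiating gives $\ip{A}{1}=1/\nu$. By \eqref{eq:A} with
$\eta=0$, and since $m\le\nu$, this forces $m(T(s),f)=\nu$ for all $s\ge0$.
Then
\[
dT/ds=\phi_f(T(s))=\phi_f(t)e^{-(\nu-1)s}.
\]
So $T(s)$ converges to a zero of $f$ at which $m=\nu$, a case already excluded.
Compactness of the hull completes the proof of (a).
\end{proof}

Membership of $\cU$ can often be checked directly.

\begin{lemma}{\bf(Existence of the steady state)}\label{lem:test}
A waveform $f\in\cH$ belongs to $\cU$ if $V_s\sup|f|<V_d\inf|f|$, or if
\begin{equation}\label{eq:slope}
-V_d(V_d-V_s)<\inf f',\qquad\sup f'<V_s^2/4 .
\end{equation}
Under \eqref{eq:slope}, $M(\sup f')\le m(t,f)\le M(\inf f')$. For a sinusoid
with zero mean, \eqref{eq:slope} is also necessary.
\end{lemma}

\begin{proof}
Both conditions are open in $\cH$, so it suffices to prove feasibility. In the
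first case we may assume $f>0$, by \eqref{eq:reflect}. The interval
$[\inf f,\sup f]$ is invariant in backward time for $\phi'=1-f/\phi$. It
therefore contains a solution defined on $\R$, and $0<f/\phi<\nu$ along it.

In the second case consider the planar system
\begin{equation}\label{eq:planar}
dT/ds=-\varphi,\qquad d\varphi/ds=f(T)-\varphi .
\end{equation}
Transport the line $\varphi=0$ by its flow, and write the transported tangent
vector as $\xi\,(1,1-\mu)$. Then $\xi(0)=\mu(0)=1$ and
\[
d\xi/ds=(\mu-1)\xi,\qquad d\mu/ds=\mu(1-\mu)-f'(T).
\]
The interval $[M(\sup f'),M(\inf f')]\subset(1/2,\nu)$ is forward invariant for
$\mu$. It contains $1$, since $f$ is bounded. Hence, for each $s\ge0$, the
image of the line is the graph of a function $\phi_s$ on $\R$, with
$|\phi_s|\le\|f\|_\infty$ and $1-\phi_s'=\mu$. Moreover,
\[
\tfrac{d}{ds}\big(\varphi\mu-f(T)\big)=-\mu\big(\varphi\mu-f(T)\big).
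\]
So $\phi_s(1-\phi_s')\to f$ uniformly as $s\to\infty$.
Lemma~\ref{lem:unique}(b) gives feasibility, and the slope bounds pass to the
limit.

For a sinusoid with zero mean, the extrema of $f'$ occur at zeros of $f$.
Necessity then follows from Lemma~\ref{lem:reg}(a),(d).
\end{proof}

We can now construct the controller. Let $\tilde V=V-V_d$ and
$\tilde I=I-\overline I$. For a gain $\gamma_i\in(0,1]$ put
\[
N_i:=\gamma_iV_{di}+(1-\gamma_i)V_i,\qquad y_i:=\tilde V_i/N_i .
\]
We augment DGU $i$ with a state $\theta_i\in\cU_i$, driven by a new input
$\upsilon_i\in\cH_i$:
\begin{equation}\label{eq:aux}
\dot\theta_i=\upsilon_i,\qquad
u_i=1-\frac{m_i-\ip{A_i}{\upsilon_i}}{N_i}.
\end{equation}
Unless stated otherwise, $\Phi_i,m_i,A_i$ are evaluated at $(t,\theta_i)$. For
a second gain $\kappa_i>0$, define the flux error $e_i:=L_{si}I_{si}-\Phi_i$
and
\begin{align}
S_i&:=\frac{C_i\tilde V_i^2}{2}+\frac{e_i^2}{2\gamma_iL_{si}}
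+\frac{\|\theta_i-\overline\theta_i\|^2}{2\kappa_iL_{si}},\label{eq:Si}\\
g_i&:=G_i(t)-\frac{P_i(t)}{V_iV_{di}}
+\frac{(1-\gamma_i)\overline p_i(t)}{N_iV_{di}}.\label{eq:g}
\end{align}

\begin{lemma}{\bf(Passivity property)}\label{lem:pass}
Along the solutions of \eqref{eq:plant}, \eqref{eq:aux},
\begin{equation}\label{eq:dS}
\begin{split}
\dot S_i={}&\tilde V_i(D\tilde I)_i-g_i\tilde V_i^2
-\frac{y_i\Phi_i\ip{A_i}{\upsilon_i}}{L_{si}}\\
&+\frac{\ip{\theta_i-\overline\theta_i}{\upsilon_i+\kappa_iy_ih_t}}
{\kappa_iL_{si}} .
\end{split}
\end{equation}
In particular, the choice
\begin{equation}\label{eq:update}
\upsilon_i=-\kappa_iy_ih_t
\end{equation}
gives $\dot S_i=\tilde V_i(D\tilde I)_i-d_i\tilde V_i^2$, where
\begin{equation}\label{eq:d}
d_i:=g_i-\frac{\kappa_i\Phi_i\ip{A_i}{h_t}}{L_{si}N_i^2}.
\end{equation}
The DGU is then passive from $(D\tilde I)_i$ to $\tilde V_i$ wherever
$d_i\ge0$.
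\end{lemma}

\begin{proof}
Put $w_i=1-u_i$. By Lemma~\ref{lem:reg} and \eqref{eq:aux},
\[
\dot\Phi_i=V_{si}-m_i+\ip{A_i}{\upsilon_i}=V_{si}-w_iN_i .
\]
Hence $\dot e_i=w_i(N_i-V_i)=-\gamma_iw_i\tilde V_i$, and the second term of
$S_i$ has derivative $-w_i\tilde V_ie_i/L_{si}$. Next, \eqref{eq:p2} can be
written as
\[
C_i\dot V_i=w_iI_{si}-\frac{\overline p_i}{V_{di}}
-\Big(G_i-\frac{P_i}{V_iV_{di}}\Big)\tilde V_i+(D\tilde I)_i .
\]
By \eqref{eq:abel}, $\Phi_im_i=\ip{h_t}{\theta_i}$. Therefore
\begin{align*}
L_{si}\tilde V_iw_iI_{si}={}&w_i\tilde V_ie_i+L_{si}y_i\overline p_i
+y_i\ip{h_t}{\theta_i-\overline\theta_i}\\
&-y_i\Phi_i\ip{A_i}{\upsilon_i}.
\end{align*}
The terms containing $e_i$ cancel in $\dot S_i$. Using
$y_i-\tilde V_i/V_{di}=-(1-\gamma_i)\tilde V_i^2/(N_iV_{di})$ and adding the
derivative of the last term of $S_i$ gives \eqref{eq:dS}.
\end{proof}

The proposed controller is \eqref{eq:aux}, \eqref{eq:update}. It complies with
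Assumption~\ref{as:info}, since $e_i$ appears only in the analysis. Both $u_i$
and $d_i$ are functions of $(t,V_i,\theta_i)$ alone. Let
\[
S:=\sum_iS_i+\tfrac12\tilde I^\top L\tilde I .
\]
We call a level $c>0$ \emph{admissible} if there is $\varepsilon>0$ such that,
for all $i$ and $t$, the inequality
\begin{equation}\label{eq:level}
\frac{C_i\tilde V_i^2}{2}
+\frac{\|\theta_i-\overline\theta_i\|^2}{2\kappa_iL_{si}}\le c
\end{equation}
implies $V_i>0$, $\theta_i\in\cU_i$, $u_i\in[0,1)$ and $d_i\ge\varepsilon$. We
have only shown that the feedback is continuous, so the statements below
concern every maximal solution.

\begin{theorem}{\bf(Stability and exact regulation)}\label{th:main}
Let Assumptions~\ref{as:load}--\ref{as:info} hold. For every $i$, suppose that
$\overline\theta_i\in\cU_i$ and that $\gamma_i\in(0,1]$ and $\kappa_i>0$
satisfy
\begin{gather}
\Delta_i:=\inf_t\big[G_iV_{di}^2-P_i+(1-\gamma_i)\overline p_i\big]>0,
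\label{eq:damp}\\
\kappa_i\|\overline p_i\|_\infty
<\Delta_iV_{si}\inf_tm_i(t,\overline\theta_i).\label{eq:gain}
\end{gather}
Then the closed loop \eqref{eq:plant}, \eqref{eq:aux}, \eqref{eq:update} has
the following properties.

(a) Every sufficiently small $c>0$ is admissible.

(b) If $c$ is admissible, every solution with $S(t_0)<c$ exists on
$[t_0,\infty)$. It satisfies $S<c$, $V_i>0$ and $u_i\in[0,1)$ at all times, and
\begin{equation}\label{eq:conv}
V\to V_d,\qquad I\to\overline I,\qquad I_s-\overline I_s\to0 .
\end{equation}

(c) The steady state $(\overline I_s(t),V_d,\overline I,\overline\theta)$ is
uniformly stable.
\end{theorem}

\begin{proof}
(a) At $(V_i,\theta_i)=(V_{di},\overline\theta_i)$ we have $1-u_i=m_i/V_{di}$.
By Lemma~\ref{lem:reg}(a), this stays in a compact subset of $(0,1)$. At the
same point, Lemmas~\ref{lem:unique}(a) and~\ref{lem:reg}(b) give
\[
V_{di}^2d_i\ge\Delta_i-
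\frac{\kappa_i\|\overline p_i\|_\infty}{V_{si}\inf_tm_i(t,\overline\theta_i)}>0 .
\]
By Lemma~\ref{lem:reg}(c) and the boundedness of the load coefficients, these
strict inequalities persist, uniformly in $t$, on a neighborhood of
$(V_{di},\overline\theta_i)$. For small $c$, this neighborhood contains the set
\eqref{eq:level}.

(b) Substitute $\theta_i(t)=\theta_i(t_0)-\kappa_i\int_{t_0}^ty_i(s)h_s\,ds$
into \eqref{eq:plant}. The result is a finite-dimensional Volterra equation
with a continuous, locally bounded right-hand side. Local solutions exist by
Schauder's theorem, as in the proof of Peano's theorem. Since
$L\dot{\tilde I}=-D^\top\tilde V-R\tilde I$, Lemma~\ref{lem:pass} gives
\begin{equation}\label{eq:decay}
\dot S\le-\varepsilon|\tilde V|^2-\tilde I^\top R\tilde I
\end{equation}
as long as $S\le c$. Hence $S\le S(t_0)$ throughout, and \eqref{eq:level}
holds.

Consequently $V$, $I$, $\theta_i$ and $e_i$ are bounded, and $V_i$ is bounded
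away from zero. Also $I_s$ is bounded, because
$|\Phi_i|\le\|\theta_i\|/V_{si}$. As $u_i\in[0,1)$, the derivative of the whole
state is bounded. At a finite endpoint the state would thus have a limit with
$S<c$, from which the solution could be continued. So the solution exists on
$[t_0,\infty)$.

By \eqref{eq:decay}, $\tilde V$ is square integrable. Its derivative is
bounded, so $\tilde V\to0$ by Barbalat's lemma~\cite[Lemma~8.2]{khalil}.
Lemma~\ref{lem:nec} gives the other two limits.

(c) By Lemma~\ref{lem:reg}(b),(c), the difference
$\Phi_i(t,\theta_i)-\Phi_i(t,\overline\theta_i)$ is
$O(\|\theta_i-\overline\theta_i\|)$, uniformly in $t$. Near the steady state,
$S$ therefore lies between two constant positive multiples of the squared
distance to it. The claim follows from (a) and \eqref{eq:decay}.
\end{proof}

In the next statement, neighborhoods of a load are taken in $\prod_i\cH_i^3$.

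\begin{corollary}{\bf(Necessary and sufficient condition)}\label{cor:iff}
Let Assumptions~\ref{as:load}--\ref{as:info} hold, and let a given load satisfy
\eqref{eq:damp} for some $\gamma_i\in(0,1]$. The following are equivalent.

(i) For each load in a neighborhood of the given one, some initial state and
some measurable input $u(t)\in[0,1]^n$ achieve Objective~\ref{obj}.

(ii) $\overline\theta_i\in\cU_i$ for all $i$.

(iii) With fixed gains, and from a fixed nonempty open set of closed-loop
states at $t=0$, controller \eqref{eq:aux}, \eqref{eq:update} achieves
Objective~\ref{obj} with $u\in[0,1)^n$ for all loads in a neighborhood of the
given one.
\end{corollary}

\begin{proof}
Adding $\eta$ to $P_i$ adds $L_{si}\eta$ to $\overline\theta_i$. So (i) implies
(ii) by Lemma~\ref{lem:nec}. Assume (ii), and choose $\kappa_i$ as in
\eqref{eq:gain}. The function $g_i$ is continuous in the load, uniformly in $t$
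and in $V_i$ near $V_{di}$. The proof of Theorem~\ref{th:main}(a) therefore
yields one level $c$ that is admissible for all nearby loads. Since $S$ is
continuous in the state and the load, (iii) follows from
Theorem~\ref{th:main}(b). Clearly (iii) implies (i).
\end{proof}

\begin{remark}{\bf(Tuning)}
For $\gamma_i=1$, condition \eqref{eq:damp} is \eqref{eq:old}, required
uniformly in time. If all references are equal, then $\overline I=0$ and the
bracket in \eqref{eq:damp} equals
\[
(2-\gamma_i)G_iV_{di}^2+(1-\gamma_i)J_iV_{di}-\gamma_iP_i .
\]
If moreover $\inf G_i>0$ and $J_i\ge0$, then \eqref{eq:damp} holds for any
$P_i$ once $\gamma_i$ is small enough. When $\overline\theta_i$ satisfies
\eqref{eq:slope}, we have $m_i>V_{si}/2$. Then \eqref{eq:gain} follows from
$2\kappa_i\|\overline p_i\|_\infty<\Delta_iV_{si}^2$.
\end{remark}

\begin{remark}{\bf(Constant loads)}
If $\cH_i$ consists of the constants, then $\cU_i=\cH_i$, $m_i=V_{si}$ and
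$\ip{A_i}{h_t}=1/V_{si}$. The duty cycle is a static function of $V_i$, and
$\theta_i$ need not be implemented. Taking $\theta_i(t_0)=\overline\theta_i$ in
Theorem~\ref{th:main} shows that the equilibrium of the microgrid is
asymptotically stable. The same proof works with $\upsilon_i=0$ and
$\theta_i\equiv\overline\theta_i$, in which case $u_i=1-V_{si}/N_i$ and
\eqref{eq:gain} is not needed. With $\gamma_i=1$, this stabilizes the
microgrids of~\cite[Theorem~1]{source} without any tuning.
\end{remark}

\begin{remark}{\bf(The earlier controller does not suffice)}
At each node, the controller of~\cite{source} is
\[
T_c\dot u=-K_c(u-u_d)-(\dot I_sV-\dot VI_s),
\]
with $T_c,K_c>0$ and $u_d=1-V_s/V_d$. Suppose that it achieves
Objective~\ref{obj} with duty cycles in $[0,1]$. Then $\dot u$ and $\ddot V$
are bounded, so $\dot V\to0$. Also $L_s\dot I_s=V_d(u-u_d)+o(1)$. Hence
\[
T_c\dot u=-(K_c+V_d^2/L_s)(u-u_d)+o(1),
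\]
which gives $u\to u_d$ and $\dot I_s\to0$. By the proof of Lemma~\ref{lem:nec},
$\overline I_s$ is a limit of shifts of $I_s$, so it is constant. Thus that
controller can succeed only if every $\overline p_i$ is constant.
\end{remark}

\begin{remark}{\bf(Implementation)}
In Fourier coefficients, \eqref{eq:update} reads
$\dot a_j=-\kappa_i\sigma_jy_i\cos\omega_jt$ and
$\dot b_j=-\kappa_i\sigma_jy_i\sin\omega_jt$. With $k$ nonzero frequencies, the
controller has $2k+1$ states. The maps $m_i$ and $A_i$ are determined off-line
by \eqref{eq:abel} and \eqref{eq:A}, and our results assume that they are
evaluated exactly. We do not claim that $\theta_i\to\overline\theta_i$.
\end{remark}

Theorem~\ref{th:main} restricts the initial errors of both the microgrid and
the estimate. We now relax this restriction. Suppose that DGU $i$ knows a
closed bounded convex set $\cK_i\ni\overline\theta_i$ and constants
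$r,\epsilon>0$ such that, for all $t$,
\begin{equation}\label{eq:K}
\operatorname{dist}(f,\cK_i)\le r\ \Longrightarrow\
\begin{cases}f\in\cU_i,\\
2\epsilon\le m_i(t,f)/V_{di}\le1-\epsilon .\end{cases}
\end{equation}
By Lemma~\ref{lem:test}, one may take all $f$ in an arbitrarily large ball
about $0$ with $q_-\le f'\le q_+$, where
$-V_{di}(V_{di}-V_{si})<q_-\le0\le q_+<V_{si}^2/4$. This set contains $0$, so
the estimate can then start from $\theta_i=0$.

Let $z_i$ be $\theta_i$ minus its nearest point in $\cK_i$, and let
$v_i=-\kappa_iy_ih_t$. We replace \eqref{eq:update} by
\begin{equation}\label{eq:proj}
\upsilon_i=v_i-r^{-2}\ip{v_i}{z_i}_+\,z_i ,
\end{equation}
and clip the duty cycle in \eqref{eq:aux} to $[0,1-\epsilon]$. We take
$\gamma_i=1$, so that $N_i=V_{di}$. At nodes with $P_i\equiv0$, the closed loop
is then defined for all $V_i\in\R$, and we consider it on that domain.

\begin{theorem}{\bf(Convergence from large initial errors)}\label{th:global}
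Let Assumptions~\ref{as:load}--\ref{as:info} and \eqref{eq:K} hold, with
$\overline\theta_i\in\cK_i$ and $\inf G_i>0$ for all $i$. At each node with
$P_i\not\equiv0$, let $\underline V_i\in(0,V_{di})$ satisfy
\[
\inf_t\big[G_i-|P_i|/(\underline V_iV_{di})\big]>0 .
\]
There is $\kappa^*>0$, depending on the microgrid and these data but not on the
initial state, with the following property. Let $0<\kappa_i\le\kappa^*$ and
$\theta_i(t_0)\in\cK_i$ for all $i$. Then every maximal solution of the
modified closed loop along which $V_i\ge\underline V_i$ at the nodes with
$P_i\not\equiv0$ exists on $[t_0,\infty)$ and satisfies \eqref{eq:conv}. For ZI
loads, this holds for every initial state of the microgrid.
\end{theorem}

\begin{proof}
From \eqref{eq:proj},
\[
\tfrac{d}{dt}\tfrac12\|z_i\|^2=\ip{z_i}{\upsilon_i}
\le\big(1-\|z_i\|^2/r^2\big)\ip{v_i}{z_i}_+ ,
\]
so $\|z_i\|\le r$ at all times. Expanding $\|\upsilon_i\|^2$ then gives
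$\|\upsilon_i\|\le\|v_i\|=\kappa_i|y_i|$. By convexity,
$\ip{\theta_i-\overline\theta_i}{z_i}\ge0$, and hence
\begin{equation}\label{eq:sign}
\ip{\theta_i-\overline\theta_i}{\upsilon_i+\kappa_iy_ih_t}\le0 .
\end{equation}
The law \eqref{eq:proj} is locally Lipschitz in $(\theta_i,V_i)$. So $\theta_i$
is a continuous causal function of $V_i$, and local solutions exist as before.

We next bound $x=(I_s,V,I)$ independently of the gains. For $\beta\in(0,1]$ let
\[
W=\tfrac12\big(I_s^\top L_sI_s+V^\top CV+I^\top LI\big)-\beta I_s^\top L_sCV .
\]
Along the solutions considered, $1-u_i\in[\epsilon,1]$ and $J_i+P_i/V_i$ has a
fixed bound. Differentiating along \eqref{eq:plant} gives
\begin{align*}
\dot W\le{}&-c_1\big(|V|^2+|I|^2+\beta|I_s|^2\big)+c_2|x|\\
&+\beta c_2\big(|V|^2+|I_s||V|+|I_s||I|\big),
\end{align*}
where $c_1,c_2>0$ do not depend on $\beta$, the gains or the solution. Fix a
small $\beta$. Then $W$ is positive definite, and Young's inequality gives
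$\dot W\le-c_3W+c_4$ with $c_3>0$. So the solution is bounded and exists for
all $t\ge t_0$. Moreover, after a finite time $|y_i|\le B$, with $B$
independent of the gains and of the initial state.

By \eqref{eq:K} and Lemma~\ref{lem:reg}(b), $\|A_i\|\le1/(2\epsilon V_{di})$.
If $\kappa_iB\le2\epsilon^2V_{di}^2$, then
$|\ip{A_i}{\upsilon_i}|\le\epsilon V_{di}$ after that time. The clipping is
then inactive, and \eqref{eq:dS} holds. Since $\cK_i$ is bounded, so is
$\Phi_i$. With \eqref{eq:sign} we obtain
\[
\dot S\le-\sum_i(g_i-c_5\kappa_i)\tilde V_i^2-\tilde I^\top R\tilde I,
\]
where $c_5$ is independent of the gains and the solution. The hypotheses give a
fixed positive lower bound on $g_i$. For small $\kappa^*$, inequality
\eqref{eq:decay} therefore holds after a finite time. Barbalat's lemma and
Lemma~\ref{lem:nec} give \eqref{eq:conv}.
\end{proof}

\section{Case Study}\label{sec:case}
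We evaluate Theorem~\ref{th:main} analytically for the converter data reported
in~\cite{source}: $V_{si}=278$~V, $V_{di}=380$~V, $L_{si}=1.12$~mH and
$C_i=6.8$~mF. No experiment was carried out. The number of DGUs, the topology
and the lines are arbitrary. In SI units, let $G_i=0.035$, $J_i=0$ and
\[
P_i(t)=5000+\Pi_i\cos(200\pi t+\vartheta_i),\qquad|\Pi_i|\le5000 .
\]
The case $\Pi_i=5000$ models a 5~kW single-phase inverter at 50~Hz. Condition
\eqref{eq:old} fails during part of each period as soon as $|\Pi_i|>54$.

Take $\omega_1=200\pi$, $\sigma_0=\sigma_1=1/2$, $\gamma_i=0.2$ and
$\kappa_i=7500$, so that each controller has three states. We check that $c=4$
is admissible. On the set \eqref{eq:level},
\[
|\tilde V_i|\le34.3,\quad 352.5\le N_i\le407.5,\quad
\|\theta_i-\overline\theta_i\|\le8.2 .
\]
The slope of the waveform $\theta_i$ is at most
$200\pi(5.6+8.2/\sqrt2)<7200$ in modulus. Lemma~\ref{lem:test} gives
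$\theta_i\in\cU_i$ and $249\le m_i\le302$. Hence
$|\ip{A_i}{\upsilon_i}|<3$ and $u_i\in[0.13,0.40]$. Lemma~\ref{lem:unique}
gives $|\Phi_i|/L_{si}<81$, so
\begin{align*}
d_i&\ge G_i\Big(1+\frac{0.8V_{di}}{N_i}\Big)-\frac{0.2P_i}{V_iN_i}
-\frac{81\kappa_i}{249N_i^2}\\
&\ge0.061-0.017-0.020>0 .
\end{align*}
Thus $c=4$ is admissible. Also $\Delta_i>7000$, and \eqref{eq:gain} holds.

Suppose that the microgrid and the estimates are at the steady state for
$\Pi=0$ when the pulsation is switched on. At that instant
$S=\sum_iL_{si}\Pi_i^2/\kappa_i$, which is below $4$ whenever the Euclidean
norm of $\Pi$ is at most 5~kW. For all such amplitudes and all phases, the
voltages stay within $34.3$~V of the reference and their ripple converges to
zero.

\section{CONCLUSIONS}\label{sec:end}
We have extended the decentralized stabilization of boost-based DC microgrids
from constant ZIP loads to unknown loads oscillating at known frequencies,
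using voltage measurements only. Under the damping condition \eqref{eq:damp}
and the gain bound \eqref{eq:gain}, the controller achieves local exact
regulation whenever regulation is robustly possible at all. A projected
low-gain version is global for ZI loads with positive conductance and waveforms
in a known set satisfying \eqref{eq:K}. Unknown frequencies, converter losses
and uncertain source voltages are not covered.

\end{document}
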